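# When Dedicated Critics Fail: A Tight Error Floor at Fixed Stepsize Ratios in Tabular Constrained RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Lagrangian actor–critic methods can train one mixed critic on the penalized reward, or a dedicated critic for each reward and cost signal. Yang, Huang and Wang (2026) recommend dedicated critics because their targets do not move with the multipliers. We prove that this design has an error floor of its own. We study a natural policy gradient actor with tabular temporal-difference critics and fixed sampling probabilities. The stepsizes decay, while the actor-to-critic and dual-to-critic ratios are constants $\alpha$ and $\beta$. For all $\alpha,\beta>0$, we construct a three-state problem on which dedicated critics lead the actor to a dominated action that violates a constraint. This happens with high probability for small stepsizes, from exact initial critics and an interior initial multiplier. For $\alpha,\beta\le1$, the worst-case limiting gap to the reward–cost Pareto frontier is $\Theta(\min\{\alpha,\beta\})$. With a mixed critic, this gap tends to zero on every finite problem, at all ratios. If the multipliers are also projected lazily onto a large enough box, the averaged returns become feasible and optimal. The counterexample extends to on-policy sampling with the ordinary policy gradient.

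## 1. Introduction

Constrained Markov decision processes (CMDPs) model agents that maximize reward while keeping several costs within budget (Altman, 1999). The usual solution method attaches a Lagrange multiplier to each cost and updates a policy, the multipliers and one or more critics together. A designer must decide whether to combine the signals before the critics are trained or afterwards.

Yang, Huang and Wang (2026) study this choice through the bias of a single actor update. Let $\eta_t,\alpha_t,\beta_t$ be the critic, actor and dual stepsizes. Their bias bound has order $\alpha_t/\eta_t+\beta_t/\eta_t$ for a mixed critic (their Theorem 4.7) and $\alpha_t/\eta_t$ for dedicated critics (their Theorem 4.9). Both vanish under their timescale assumption, and their Appendix O explains that the comparison is meant for practical schedules where the ratios do not vanish. This leaves open whether the smaller bound can be upgraded to a better guarantee for the learned policy.

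We show that in general it cannot, and that the ranking can reverse. The actor adds up the critic's outputs, so the relevant error is the accumulated one. In our setting, the errors of a mixed critic telescope. Dedicated critics multiply a lagging cost estimate by the current multiplier. When the policy and the multiplier oscillate, this product leaves an error of the same sign in every cycle.

We make four contributions. The first three concern a natural policy gradient actor, tabular critics, fixed sampling probabilities, and constant ratios $\alpha=\alpha_t/\eta_t$ and $\beta=\beta_t/\eta_t$.

1. With a mixed critic, the last iterate approaches the Pareto frontier for every bounded adapted multiplier sequence, however fast it moves (Theorem 4.5). With lazy dual projection and a large enough multiplier cap, the averaged returns solve the CMDP for all $\alpha,\beta$ (Theorem 4.6).
2. With dedicated critics, the limiting gap to the frontier is $O(\min\{\alpha,\beta\})$ (Theorem 4.7).
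3. This order is attained for $\alpha,\beta\le1$. For every pair of ratios there are a CMDP and an initialization on which, with small stepsizes, dedicated critics permanently lose reward and violate a constraint with high probability (Theorem 5.1).
4. The same construction separates the two designs under on-policy sampling, the ordinary policy gradient and projected dual ascent, the setting of Yang et al. (Theorem 5.2).

## 2. Related Work

Convergence proofs for single-loop constrained actor–critic methods typically make the critic asymptotically faster than the other variables (Borkar, 2005; Panda & Bhatnagar, 2023). The closest algorithm to ours is that of Zeng, Doan and Romberg (2021). It uses tabular dedicated critics and a natural gradient actor, and reaches error $\widetilde O(n^{-1/6})$ in $n$ steps with both ratios of order $n^{-1/3}$. Ding et al. (2020; 2023) move the policy and multipliers together, but evaluate each policy exactly or afresh. Without constraints, a suitable constant ratio suffices for convergence to stationarity (Chen et al., 2021; Olshevsky & Gharesifard, 2023). Primal–dual oscillation is well known (Mertikopoulos et al., 2018; Stooke et al., 2020). Baelde (2026) shows, for a linearized model in a periodically changing environment, that a mismatch between the primal and dual cost estimates can make the oscillation resonate. Our environment is stationary and the oscillation stays bounded, yet a different decision converges to the wrong action. To our knowledge, neither this floor nor constrained optimality at arbitrary fixed ratios was known.

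Several of our tools come from earlier work. Lemmas 4.3 and 4.4 adapt the error-averaging argument for KL-regularized value iteration (Azar et al., 2012; Vieillard et al., 2020) to moving multipliers. See also Liu et al. (2025) on mirror descent with one-step evaluation. Theorem 4.6 reduces the algorithm to weakened fictitious play (Leslie & Collins, 2006) and uses the continuous-time argument of Harris (1998). The lower bound uses perturbed Lyapunov functions (Kushner & Yin, 2003).

## 3. Problem Formulation

A finite CMDP has states $\mathcal S$, actions $\mathcal A$, kernel $P$, initial distribution $\rho$ and discount $\gamma\in(0,1)$. The reward $r$ takes values in $[-1,1]$ and the costs $c_1,\dots,c_m$ in $[0,1]$. Write $J_x(\pi)$ for the expected discounted sum of a signal $x$, and $J_c$ for the vector of cost returns. Let $J^*$ be the largest value of $J_r$ subject to $J_c\le d$. For $\lambda\in[0,L]^m$, put
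$$r_\lambda=r-\sum_i\lambda_ic_i,\qquad \mathcal L(\pi,\lambda)=J_r(\pi)-\lambda^\top(J_c(\pi)-d).$$

The **frontier gap** is the reward that can be gained without raising any cost:
$$\mathrm{Gap}(\pi)=\max\{J_r(\pi')-J_r(\pi):J_c(\pi')\le J_c(\pi)\}.$$
For every $\lambda\ge0$, it is at most $\max_{\pi'}\mathcal L(\pi',\lambda)-\mathcal L(\pi,\lambda)$.

At iteration $t$, the learner receives a random set $I_t$ of state–action pairs, each with a successor $s'$. A temporal-difference (TD) update of a table $Q$ on a signal $x$ changes each entry $(s,a)\in I_t$ by
$$\eta_t\Big(x(s,a)+\gamma\sum_{a'}\pi_t(a'|s')Q(s',a')-Q(s,a)\Big).$$

**Mixed-critic method.** One table $\widehat Q_t$ is updated on $r_{\lambda_t}$. By linearity, a reward critic together with one aggregated cost critic gives the same $\widehat Q_t$.

**Dedicated-critic method.** A table $Q^x_t$ is updated on each $x\in\{r,c_1,\dots,c_m\}$, and $\widehat Q_t=Q^r_t-\sum_i\lambda_{t,i}Q_t^{c_i}$.

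Both methods use the natural policy gradient actor
$$\pi_t(\cdot|s)=\mathrm{softmax}\,\theta_t(s,\cdot),\qquad \theta_0=0,\qquad\theta_{t+1}=\theta_t+\alpha_t\widehat Q_t .$$
Given an estimate $g_t$ of $J_c(\pi_t)-d$ and the projection $\Pi$ onto $[0,L]^m$, we consider two dual rules:
$$\text{standard: }\lambda_{t+1}=\Pi(\lambda_t+\beta_tg_t),\qquad \text{lazy: }\lambda_{t+1}=\Pi\Big(\lambda_0+\sum_{k\le t}\beta_kg_k\Big).$$
The lazy rule is dual averaging (Nesterov, 2009). The two rules agree in a coordinate until its projection first acts.

## 4. Theoretical Analysis: Which Critic Errors Accumulate

We first derive an identity that covers both designs, and then treat each in turn. Norms of tables are sup norms.

**Assumption 4.1** (Stepsizes with fixed ratios). The deterministic stepsizes $\eta_t\in(0,1]$ satisfy $\sum_t\eta_t=\infty$ and $\|\eta\|_2^2:=\sum_t\eta_t^2<\infty$. For constants $\alpha,\beta>0$, we have $\alpha_t=\alpha\eta_t$ and $\beta_t=\beta\eta_t$.

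**Assumption 4.2** (Sampling and initialization). Given the history $\mathcal F_t$, the pair $(s,a)$ belongs to $I_t$ with a fixed probability $\nu(s,a)\ge\nu>0$, and its successor is then drawn from $P$. Also $\mathbb E[g_t|\mathcal F_t]=J_c(\pi_t)-d$ and $\|g_t\|_\infty\le G$. Initially $\lambda_0\in[0,L]^m$, $\|Q_0^x\|\le1/(1-\gamma)$, and $\|\widehat Q_0\|\le M:=(1+mL)/(1-\gamma)$.

A TD update is a convex combination of an entry and its target, so these bounds on the tables hold for all $t$. Define
$$\tau_n=\sum_{t<n}\eta_t,\qquad\bar\lambda_n=\frac1{\tau_n}\sum_{t<n}\eta_t\lambda_t,\qquad \bar J_{x,n}=\frac1{\tau_n}\sum_{t<n}\eta_tJ_x(\pi_t),$$
$$\Delta_n=\max_\pi\mathcal L(\pi,\bar\lambda_n)-\mathcal L(\pi_n,\bar\lambda_n)\ \ge\ \mathrm{Gap}(\pi_n).$$

The two designs differ in a single term. Set $\Gamma_n=0$ for the mixed critic, and for dedicated critics set
$$\Gamma_n=\sum_{t<n}\sum_i(\lambda_{t+1,i}-\lambda_{t,i})\,Q^{c_i}_{t+1}.\tag{1}$$
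By linearity, $Q^r_{t+1}-\sum_i\lambda_{t,i}Q^{c_i}_{t+1}$ is the TD update of $\widehat Q_t$ on $r_{\lambda_t}$. Hence both designs satisfy
$$\widehat Q_{t+1}-\widehat Q_t=\eta_tD\big(r_{\lambda_t}+\gamma P\widehat V_t-\widehat Q_t\big)+\eta_t\zeta_{t+1}-(\Gamma_{t+1}-\Gamma_t).\tag{2}$$
Here $D=\mathrm{diag}(\nu(s,a))$, $\widehat V_t(s)=\sum_a\pi_t(a|s)\widehat Q_t(s,a)$, and $\zeta$ is a martingale difference. Given $\mathcal F_t$, each entry of $\zeta_{t+1}$ lies in an interval of length $4M$. Put $\Xi_n=\sum_{t<n}\eta_t\zeta_{t+1}$.

**Lemma 4.3** (Accumulated Bellman identity). *Let $Z_n=\theta_n/\alpha$ and $W_n(s)=\alpha^{-1}\log\big(|\mathcal A|^{-1}\sum_ae^{\theta_n(s,a)}\big)$. Under Assumptions 4.1–4.2, for any adapted multipliers in $[0,L]^m$,*
$$Z_n=\tau_nr_{\bar\lambda_n}+\gamma PW_n-D^{-1}\Gamma_n+E_n,\qquad \|E_n\|\le\frac{2M+\|\Xi_n\|}{\nu}+\frac{\alpha M^2\|\eta\|_2^2}{2}.$$

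**Lemma 4.4** (Policy error bound). *Under the same conditions,*
$$\Delta_n\le\frac{\alpha^{-1}\log|\mathcal A|+2\|E_n\|+2\|\Gamma_n\|/\nu}{(1-\gamma)\tau_n}.$$

*Proof.* Both lemmas are proved in Appendix B. □

### 4.1. Mixed Critic: No Timescale Separation Is Needed

**Theorem 4.5** (Last iterate of the mixed critic). *Suppose Assumptions 4.1–4.2 hold, and let $\lambda_t\in[0,L]^m$ be any adapted sequence. For $\xi\in(0,1)$, with probability at least $1-\xi$, the mixed-critic method satisfies, for all $n\ge1$,*
$$\mathrm{Gap}(\pi_n)\le\Delta_n\le\frac1{(1-\gamma)\tau_n}\left[\frac{\log|\mathcal A|}\alpha+\alpha M^2\|\eta\|_2^2+\frac{2M}\nu\Big(2+\|\eta\|_2\sqrt{8\log\tfrac{2|\mathcal S||\mathcal A|}{\xi}}\Big)\right].$$
*In particular, $\sup_n\tau_n\Delta_n<\infty$ almost surely.*

*Proof.* The maximal Azuma–Hoeffding inequality and a union bound give $\sup_n\|\Xi_n\|\le M\|\eta\|_2\sqrt{8\log(2|\mathcal S||\mathcal A|/\xi)}$ with probability at least $1-\xi$. Apply Lemmas 4.3 and 4.4 with $\Gamma_n=0$. Letting $\xi\to0$ gives the last claim. □

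The speed of the multipliers does not enter this bound. The critic may therefore be far from its current target while the policy approaches the frontier. With the lazy rule, the averages also reach the constrained optimum.

**Theorem 4.6** (Constrained optimality at all ratios). *Suppose Assumptions 4.1–4.2 hold and the CMDP is feasible. Let $\lambda^{\rm opt}\ge0$ be a dual optimum, so that $\max_\pi\mathcal L(\pi,\lambda^{\rm opt})=J^*$, and suppose $L>\|\lambda^{\rm opt}\|_\infty$. For all $\alpha,\beta>0$, the mixed-critic method with the lazy rule satisfies, almost surely,*
$$\bar J_{r,n}\to J^*,\qquad (\bar J_{c_i,n}-d_i)_+\to0\quad\text{for every }i.$$

*Proof.* See Appendix C. □

### 4.2. Dedicated Critics: The Dual Stepsize Returns

The term $\Gamma$ in (2) is what removes target drift: it moves $\widehat Q$ as soon as $\lambda$ moves. But (1) is a Riemann sum for $\sum_i\int Q^{c_i}d\lambda_i$. Around a closed cycle, this integral is a signed area and need not vanish. Thus $\Gamma_n$ can grow linearly in $\tau_n$, and by Lemma 4.3 it then acts as a permanent change of the reward.

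**Theorem 4.7** (Dedicated-critic upper bound). *Under Assumptions 4.1–4.2 and either dual rule, the dedicated-critic method satisfies, almost surely,*
$$\limsup_n\mathrm{Gap}(\pi_n)\le\limsup_n\Delta_n\le\min\left\{\frac{4mLM}{\nu^2(1-\gamma)^4}\,\alpha,\ \ \frac{2mG}{\nu(1-\gamma)^2}\,\beta\right\}.$$

*Proof.* See Appendix D. □

## 5. Counterexamples

### 5.1. A Three-State CMDP

The states are $s_0$, $s_1$ and an absorbing state $\bot$ with zero signals. The process starts at $s_0$ with probability $\varrho$ and at $s_1$ otherwise. The positive parameters $\varrho,C,\lambda^\star,\delta$ are fixed in Appendix E, with $\lambda^\star<L$.

| State | Action | $r$ | $c_1$ | $c_2$ | Next state |
|---|---|---|---|---|---|
| $s_0$ | enter | $0$ | $0$ | $0$ | $s_1$ |
| $s_0$ | exit | $\gamma\lambda^\star C/2-\delta$ | $\gamma C/2$ | $\delta$ | $\bot$ |
| $s_1$ | on | $\lambda^\star C$ | $C$ | $0$ | $\bot$ |
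| $s_1$ | off | $0$ | $0$ | $0$ | $\bot$ |

Put $\delta_\star=\varrho\delta$. The budgets are $d_1=(1-\varrho+\gamma\varrho)C/2$ and $d_2=\delta_\star/2$. Write
$$p=\pi(\text{enter}|s_0),\qquad y=\pi(\text{on}|s_1)-\tfrac12,\qquad \kappa=1-\varrho+\gamma\varrho p.$$
Direct calculation gives
$$J_{c_1}=d_1+C\kappa y,\qquad J_{c_2}=\delta_\star(1-p),\qquad J_r=\lambda^\star J_{c_1}-\delta_\star(1-p).\tag{3}$$

The CMDP is strictly feasible, $J^*=\lambda^\star d_1$, and $(\lambda^\star,0)$ is a dual optimum. Raising $p$ to $1$ while shrinking $y$ to keep $\kappa y$ fixed preserves $J_{c_1}$, lowers $J_{c_2}$ and raises $J_r$. So *exit* is dominated, and $\mathrm{Gap}(\pi)=\delta_\star(1-p)$.

**Theorem 5.1** (Dedicated-critic lower bound). *Fix $\gamma$, $\nu$, $L$ and $\lambda_0\in[0,L]^2$ with $0<\lambda_{0,1}<L$. There is $c>0$, depending only on these, such that for all $\alpha,\beta>0$ the parameters can be chosen with*
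$$\delta_\star\ge c\,\frac{\min\{\alpha,\beta\}}{1+\alpha\beta}$$
*and with the following property. Suppose Assumptions 4.1–4.2 hold with $\nu(s,a)\equiv\nu$. Start the dedicated critics at the exact values of $\pi_0$, and use either dual rule. Then, with probability at least $1-K\|\eta\|_2$,*
$$p_n\to0,\qquad\mathrm{Gap}(\pi_n)\to\delta_\star,\qquad J_{c_2}(\pi_n)-d_2\to\delta_\star/2,\qquad\bar J_{r,n}\to J^*-\delta_\star.\tag{4}$$
*The constant $K$ does not depend on the sequence $(\eta_t)$. If the second constraint is deleted, the other three limits still hold.*

*Proof.* See Appendix E. □

For $\alpha,\beta\le1$, this matches Theorem 4.7 up to factors independent of $\alpha$ and $\beta$. On the same CMDP, Theorem 4.5 shows that the mixed critic has $p_n\to1$ almost surely under either dual rule.

The failure comes from the oscillation of $y$ and $\lambda_1$, which are a quarter period apart. The dedicated critics value *enter* using the current $\lambda_1$ and a delayed copy of $y$. The delay shifts the phase, so *enter* is undervalued on average. Sampling noise is not needed: the theorem includes the deterministic case with $\nu=1$ and exact $g_t$.

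### 5.2. On-Policy Sampling and the Ordinary Policy Gradient

Now draw $(s_t,a_t)$ from the normalized discounted occupancy measure of $\pi_t$, and draw $s_t'$ from $P$. Each critic is a table of state values. Its entry at $s_t$ changes by $\eta_t$ times the TD error $x(s_t,a_t)+\gamma V(s_t')-V(s_t)$. The softmax actor uses
$$\theta_{t+1}=\theta_t+\alpha_t\widehat A_t\nabla_\theta\log\pi_t(a_t|s_t),\qquad\theta_0=0.$$
Here $\widehat A_t$ is the mixed critic's TD error, or the combination of the dedicated TD errors with weights $(1,-\lambda_t)$.

**Theorem 5.2** (On-policy separation). *Fix $\gamma,L,\lambda_0$ as in Theorem 5.1. There is $c>0$, depending only on these, such that for all $\alpha,\beta>0$ the CMDP of Section 5.1 can be chosen with $\delta_\star\ge c\min\{\alpha,\beta\}/(1+\alpha\beta)$ and with the following property. Run the on-policy algorithm under Assumption 4.1, with $g_t$ as in Assumption 4.2, exact initial critics and either dual rule. Each statement below holds with probability at least $1-K\|\eta\|_2$, with $K$ independent of $(\eta_t)$.*

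*(a) With dedicated critics, (4) holds.*

*(b) With a mixed critic, $p_n\to1$, $J_{c_2}(\pi_n)\to0$, $\bar J_{c_1,n}\to d_1$ and $\bar J_{r,n}\to J^*$.*

*Proof.* See Appendix F. □

## 6. Conclusion

A smaller bound on the bias of each actor update does not imply a better limiting policy. In the tabular natural-gradient setting studied here, the correction that removes target drift is the only critic error that accumulates. It produces a worst-case floor of order $\min\{\alpha,\beta\}$ for ratios at most one, while the mixed critic reaches the Pareto frontier at all ratios.

## References

- Altman, E. (1999). *Constrained Markov Decision Processes.* Chapman & Hall/CRC.
- Azar, M. G., Gómez, V., Kappen, H. J. (2012). Dynamic policy programming. *JMLR* 13.
- Baelde, M. (2026). Parametric resonance in primal-dual learning for slowly non-stationary constrained MDPs. arXiv:2610.23788.
- Borkar, V. S. (2005). An actor-critic algorithm for constrained Markov decision processes. *Systems & Control Letters* 54.
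- Chen, T., Sun, Y., Yin, W. (2021). Closing the gap: Tighter analysis of alternating stochastic gradient methods for bilevel problems. *NeurIPS*.
- Ding, D., Zhang, K., Başar, T., Jovanović, M. (2020). Natural policy gradient primal-dual method for constrained Markov decision processes. *NeurIPS*.
- Ding, D., Wei, C.-Y., Zhang, K., Ribeiro, A. (2023). Last-iterate convergent policy gradient primal-dual methods for constrained MDPs. arXiv:2306.11700.
- Harris, C. (1998). On the rate of convergence of continuous-time fictitious play. *Games and Economic Behavior* 22.
- Kushner, H. J., Yin, G. (2003). *Stochastic Approximation and Recursive Algorithms and Applications.* Springer.
- Leslie, D. S., Collins, E. J. (2006). Generalised weakened fictitious play. *Games and Economic Behavior* 56.
- Liu, J., Li, W., Wei, K. (2025). On the convergence of policy mirror descent with temporal difference evaluation. arXiv:2509.18822.
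- Mertikopoulos, P., Papadimitriou, C., Piliouras, G. (2018). Cycles in adversarial regularized learning. *SODA*.
- Nesterov, Y. (2009). Primal-dual subgradient methods for convex problems. *Mathematical Programming* 120.
- Olshevsky, A., Gharesifard, B. (2023). A small gain analysis of single timescale actor critic. *SIAM J. Control and Optimization* 61.
- Panda, P., Bhatnagar, S. (2023). Finite-time analysis of three-timescale constrained actor-critic and constrained natural actor-critic algorithms. arXiv:2310.16363.
- Stooke, A., Achiam, J., Abbeel, P. (2020). Responsive safety in reinforcement learning by PID Lagrangian methods. *ICML*.
- Vieillard, N., et al. (2020). Leverage the average: An analysis of KL regularization in reinforcement learning. *NeurIPS*.
- Yang, Y., Huang, C., Wang, H. (2026). Why dedicated critics: Eliminating target drift in multi-constraint RL. *ICML*.
- Zeng, S., Doan, T. T., Romberg, J. (2021). Finite-time complexity of online primal-dual natural actor-critic algorithm for constrained Markov decision processes. arXiv:2110.11383.

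## A. Limitations

The results of Section 4 use tabular critics, fixed sampling probabilities and the natural gradient. For the on-policy algorithm, we prove a separation only on our example. Theorem 4.6 gives no rate and requires the lazy rule. With the standard rule, our general guarantee for the mixed critic is that it approaches the frontier.

The hard CMDP depends on $\alpha$ and $\beta$, and the constant $c$ is small and unoptimized. The construction relies on persistent oscillation, so it says nothing about methods that damp it. Our results are consistent with the one-step bias bounds of Yang et al.; they limit what those bounds can imply about the learned policy.

## B. Detailed Proof for the Accumulated Identity

*Proof of Lemma 4.3.* We have $Z_n=\sum_{t<n}\eta_t\widehat Q_t$ and $W_0=0$. By Jensen's inequality and Hoeffding's lemma,
$$W_{t+1}(s)-W_t(s)=\frac1\alpha\log\sum_a\pi_t(a|s)e^{\alpha\eta_t\widehat Q_t(s,a)}=\eta_t\widehat V_t(s)+h_t(s),$$
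where $0\le h_t\le\alpha\eta_t^2M^2/2$. Summing (2) gives
$$\widehat Q_n-\widehat Q_0=D\Big(\tau_nr_{\bar\lambda_n}+\gamma P\big(W_n-\textstyle\sum_{t<n}h_t\big)-Z_n\Big)+\Xi_n-\Gamma_n.$$
This is the claim, with $E_n=D^{-1}(\Xi_n-\widehat Q_n+\widehat Q_0)-\gamma P\sum_{t<n}h_t$. □

*Proof of Lemma 4.4.* Let $\mu^\pi$ be the discounted state–action occupancy measure of $\pi$, which has mass $1/(1-\gamma)$. Telescoping along a trajectory gives $\langle\mu^\pi,W_n-\gamma PW_n\rangle=\langle\rho,W_n\rangle$. Also $Z_n(s,a)-W_n(s)=\alpha^{-1}\log(|\mathcal A|\pi_n(a|s))$. Lemma 4.3 therefore yields
$$\tau_n\langle\mu^\pi,r_{\bar\lambda_n}\rangle=\langle\rho,W_n\rangle+\frac1\alpha\big\langle\mu^\pi,\log(|\mathcal A|\pi_n)\big\rangle-\langle\mu^\pi,E_n-D^{-1}\Gamma_n\rangle .$$
For every $\pi$, the middle term is at most $\log|\mathcal A|/(\alpha(1-\gamma))$. For $\pi=\pi_n$, it is a weighted sum of KL divergences from the uniform distribution, hence nonnegative. Subtract the identity for $\pi_n$ from the identity for $\pi$ and bound the two last terms by their norms. □

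## C. Detailed Proof for Constrained Optimality

**Approximate best responses.** Let $j(\pi)=(J_r(\pi),J_c(\pi)-d)$, with coordinates $0,\dots,m$. Let $\mathcal J$ be the closed convex hull of these vectors. Put $k_t=(1,-\lambda_t)\in\mathcal K:=\{1\}\times[-L,0]^m$, and define
$$X_n=\sum_{t<n}\eta_tj(\pi_t),\quad Y_n=\sum_{t<n}\eta_tk_t,\quad F^+(Y)=\max_{j\in\mathcal J}\langle j,Y\rangle,\quad F^-(X)=\min_{k\in\mathcal K}\langle X,k\rangle.$$
Both $F^\pm$ are Lipschitz and positively homogeneous. Almost surely there is a finite $B$ such that, for all $n$,
$$F^+(Y_n)-\langle j(\pi_n),Y_n\rangle\le B,\qquad\langle X_n,k_n\rangle-F^-(X_n)\le B.\tag{5}$$

The first expression equals $\tau_n\Delta_n$, which is bounded by Theorem 4.5. For the second, the martingale $\sum_t\eta_t(g_t-\mathbb E[g_t|\mathcal F_t])$ is bounded in $L^2$. Its partial sums are therefore almost surely bounded, say by $B'$. The lazy rule gives $\lambda_{n,i}=L$ when $X_{n,i}\ge L/\beta+B'$, and $\lambda_{n,i}=0$ when $X_{n,i}\le-L/\beta-B'$. So the second expression is at most $mL(L/\beta+B')$.

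**Rescaling.** Fix a sample path satisfying (5). Interpolate $X_n,Y_n$ linearly in the time variable $\tau_n$. Since $\eta_t\le1$, after enlarging $B$ we have $F^+(Y)-\langle X',Y\rangle\le B$ and $\langle X,Y'\rangle-F^-(X)\le B$ almost everywhere.

The paths $u\mapsto(X(u\tau_n),Y(u\tau_n))/\tau_n$ on $[0,1]$ start at zero and are uniformly Lipschitz. Every subsequence has a further subsequence that converges uniformly to some $(x,y)$, with derivatives converging weakly in $L^2$. By convexity, $x'\in\mathcal J$ and $y'\in\mathcal K$ almost everywhere. Integrating the rescaled inequalities and passing to the limit gives
$$\int_0^1\big(F^+(y)-\langle x',y\rangle\big)\le0,\qquad\int_0^1\big(\langle x,y'\rangle-F^-(x)\big)\le0.$$
Both integrands are nonnegative, so both vanish almost everywhere.

**The limit has zero duality gap.** Take an interior point $u$ at which these facts hold and $x,y,F^+\circ y,F^-\circ x$ are differentiable. The function $v\mapsto F^+(y(v))-\langle x'(u),y(v)\rangle$ is nonnegative and vanishes at $u$. Hence $(F^+\circ y)'(u)=\langle x'(u),y'(u)\rangle$. The same argument gives the same value for $(F^-\circ x)'(u)$. Integrating, $F^+(y(1))=F^-(x(1))$. Since the subsequence was arbitrary,
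$$F^+(Y_n/\tau_n)-F^-(X_n/\tau_n)\to0.$$

Let $\mathcal V_n=\sum_i(\bar J_{c_i,n}-d_i)_+$. Then $F^-(X_n/\tau_n)=\bar J_{r,n}-L\mathcal V_n$, and weak duality gives $F^+(Y_n/\tau_n)\ge J^*$. The definition of $\lambda^{\rm opt}$ gives $\bar J_{r,n}\le J^*+\|\lambda^{\rm opt}\|_\infty\mathcal V_n$. Therefore
$$J^*-o(1)\le\bar J_{r,n}-L\mathcal V_n\le J^*-(L-\|\lambda^{\rm opt}\|_\infty)\mathcal V_n.$$
Thus $\mathcal V_n\to0$ and $\bar J_{r,n}\to J^*$. □

## D. Detailed Proof for the Dedicated-Critic Upper Bound

Since $E_n$ is almost surely bounded, Lemma 4.4 gives
$$\limsup_n\Delta_n\le\frac2{\nu(1-\gamma)}\limsup_n\frac{\|\Gamma_n\|}{\tau_n}.$$
Both dual rules have $|\lambda_{t+1,i}-\lambda_{t,i}|\le\beta G\eta_t$. So $\|\Gamma_n\|\le mG\beta\tau_n/(1-\gamma)$, which proves the bound in $\beta$.

For the bound in $\alpha$, fix $i$. Write $Q_t=Q_t^{c_i}$, let $Q^\pi$ be the true action-value function of $c_i$, and set $e_t=Q_t-Q^{\pi_t}$. Let $A_t=D(I-\gamma P^{\pi_t})$, where $P^\pi$ is the state–action transition matrix. Then
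$$Q_{t+1}-Q_t=-\eta_tA_te_t+\eta_t\zeta^i_{t+1}\tag{6}$$
for bounded martingale differences $\zeta^i$. We have $\|A_t\|\le2$. The matrix $I-\eta_tA_t$ has nonnegative entries and row sums at most $1-\eta_t\nu(1-\gamma)$.

Softmax is 1-Lipschitz from $\ell_\infty$ to $\ell_1$, so $\|\pi_{t+1}(\cdot|s)-\pi_t(\cdot|s)\|_1\le\alpha M\eta_t$. Subtracting the two Bellman equations gives $\|Q^{\pi_{t+1}}-Q^{\pi_t}\|\le\alpha M\eta_t/(1-\gamma)^2$.

The tail $R_t=\sum_{k\ge t}\eta_k\zeta^i_{k+1}$ tends to zero almost surely. By (6), $\tilde e_t=e_t+R_t$ satisfies
$$\|\tilde e_{t+1}\|\le\big(1-\eta_t\nu(1-\gamma)\big)\|\tilde e_t\|+\eta_t\Big(2\|R_t\|+\frac{\alpha M}{(1-\gamma)^2}\Big).$$
Since $\sum_t\eta_t=\infty$, it follows that $\limsup_t\|e_t\|\le\alpha M/(\nu(1-\gamma)^3)$.

Summation by parts and (6) show that the $i$-th part of $\Gamma_n$ equals
$$\lambda_{n,i}Q_n-\lambda_{0,i}Q_0+\sum_{t<n}\eta_t\lambda_{t,i}A_te_t-\sum_{t<n}\eta_t\lambda_{t,i}\zeta^i_{t+1}.$$
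The first two terms are bounded and the last converges almost surely. Hence $\limsup_n\|\Gamma_n\|/\tau_n\le2mLM\alpha/(\nu(1-\gamma)^3)$, as required. □

## E. Detailed Proof for the Dedicated-Critic Lower Bound

For an adapted process $X_t$ and a smooth function $F$, define the drift
$$\dot F=\nabla F(X_t)^\top\,\mathbb E[X_{t+1}-X_t|\mathcal F_t]/\eta_t.$$
It obeys the product and chain rules.

**Lemma E.1.** *Let $T$ be a stopping time and $\mathcal R$ a convex set. Suppose $X_t\in\mathcal R$ for $t\le T$, and $\|X_{t+1}-X_t\|\le K_0\eta_t$ for $t<T$. Let $F$ have bounded first and second derivatives on $\mathcal R$, and set*
$$R_n^F=F(X_n)-F(X_0)-\sum_{t<n}\eta_t\dot F_t.$$
*Then $R^F_{n\wedge T}$ converges almost surely, and $\mathbb E\sup_n|R^F_{n\wedge T}|\le K_1(\|\eta\|_2+\|\eta\|_2^2)$, with $K_1$ independent of $(\eta_t)$.*

*Proof.* By Taylor's theorem, each increment of $R^F$ before $T$ is a martingale difference of size $O(\eta_t)$ plus a term of size $O(\eta_t^2)$. Apply Doob's $L^2$ inequality and martingale convergence. □

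**Step 1: parameters.** Replace $(\eta_t,\alpha,\beta)$ by $(\nu\eta_t,\alpha/\nu,\beta/\nu)$. This preserves $\alpha_t$, $\beta_t$ and the weighted averages, and makes the mean critic step equal to the new $\eta_t$. It multiplies $\min\{\alpha,\beta\}/(1+\alpha\beta)$ by at least $\nu$. In the new variables, let $\ell=\min\{\lambda_{0,1},L-\lambda_{0,1}\}$ and
$$\varrho=10^{-4},\qquad\varepsilon=\tfrac1{10}\min\{1,\ell\sqrt{\alpha/\beta}\},\qquad C=\min\Big\{\frac1{1+L},\frac1{60\sqrt{\alpha\beta}}\Big\},$$
$$\omega=C\sqrt{\alpha\beta},\qquad\lambda^\star=\lambda_{0,1}-\varepsilon\sqrt{\beta/\alpha},\qquad\mu=\frac{\gamma\omega^2\varepsilon^2}{120},\qquad\delta=\frac{\mu}{\alpha(1+L)}.$$
Then $\omega\le1/60$, $0<\lambda^\star<L$, and
$$\delta=\frac{\gamma C^2\min\{\beta,\ell^2\alpha\}}{12000(1+L)}.$$
This gives the stated lower bound on $\delta_\star$. Since $\min\{\beta,\ell^2\alpha\}\le\ell\sqrt{\alpha\beta}$, it also gives $\delta\le1$, so all signals lie in their required ranges. By enlarging $K$, we may assume that $\|\eta\|_2$, and hence every $\eta_t$, is below any fixed threshold.

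**Step 2: dynamics.** The only critic entries that change are
$$Q^{c_1}(s_0,\text{enter})=\gamma C(\tfrac12+q),\qquad Q^r(s_0,\text{enter})=\lambda^\star\gamma C(\tfrac12+q),$$
where $|q|\le1/2$. Let $z$ be the logit of *on* and $w$ the logit of *enter*. Put
$$v=(\lambda^\star-\lambda_1)\sqrt{\alpha/\beta},\qquad\psi(z)=\log\cosh(z/2).$$
Then $y=\psi'(z)$ and $p=\sigma(w)$, where $\sigma$ is the logistic function. The process $X=(z,v,q,w)$ starts at $(0,-\varepsilon,0,0)$. While the projection of $\lambda_1$ is inactive, its increments are $O(\eta_t)$, and (3) and the update rules give
$$\dot z=\omega v,\qquad\dot v=-\omega\kappa y,\qquad\dot q=y-q,\qquad\dot w=\gamma\omega vq+f,$$
where $f=\alpha\delta(1+\lambda_2)\in[\alpha\delta,\mu]$.

Define the lag $e=y-q$, the slow coordinate $u=w-\gamma\psi(z)$, and the energy
$$H=\tfrac12v^2+(1-\varrho)\psi(z)+\varrho\,[S(w)-S(u)],\qquad S(w)=\log(1+\exp w).$$
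Using $S'=\sigma$, we obtain
$$\dot e=\omega\psi''v-e,\qquad\dot u=f-\gamma\omega ve,\qquad\dot H=\varrho\,(\sigma(w)-\sigma(u))\,\dot u.\tag{7}$$

**Step 3: stopping time.** Initially $H=\varepsilon^2/2$ and $e=0$. Let $T$ be the first time that one of the following fails:
$$\varepsilon^2/4\le H\le\varepsilon^2,\qquad|e|\le\omega\varepsilon/2.\tag{8}$$
Before $T$ we have $|v|\le3\varepsilon/2$ and $\psi\le2\varepsilon^2\le1/50$. On $[-\frac12,\frac12]$ we have $\frac15\le\psi''\le\frac14$, so $\psi\ge z^2/10$ there. As $\psi$ increases with $|z|$, it follows that $|z|\le5\varepsilon\le\frac12$ and $|y|\le5\varepsilon/4$.

Also $|\lambda_1-\lambda_{0,1}|\le\ell/4$ before $T$. For small stepsizes, the projection of $\lambda_1$ is therefore inactive through time $T$, and for $t\le T$,
$$X_t\in\mathcal R=\{|z|\le1,\ |v|\le1,\ |q|\le\tfrac12,\ w\in\mathbb R\}.$$

**Step 4: a decreasing function.** Work at a time $t<T$. Convexity of $S$ and of $\psi$ gives $H\le v^2/2+\kappa\psi\le v^2/2+\kappa zy$. Since $(zv)^{\boldsymbol\cdot}=\omega v^2-\omega\kappa zy$,
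$$\omega v^2\ge\tfrac23\omega H+\tfrac23(zv)^{\boldsymbol\cdot}\ge\tfrac16\omega\varepsilon^2+\tfrac23(zv)^{\boldsymbol\cdot}.$$
By (7), $ve=\omega\psi''v^2-\omega\kappa ye-(ve)^{\boldsymbol\cdot}$. Here $\psi''\ge1/5$ and $|\omega\kappa ye|\le\omega^2\varepsilon^2\le\omega\varepsilon^2/60$. Thus
$$ve\ge\tfrac1{60}\omega\varepsilon^2+\big(\tfrac2{15}zv-ve\big)^{\boldsymbol\cdot}.$$
Consequently $U=u+\gamma\omega(\frac2{15}zv-ve)$ satisfies
$$U_0=0,\qquad \dot U\le f-2\mu\le-\mu.\tag{9}$$

**Step 5: the process never stops.** Put $\vartheta=\min\{\omega\varepsilon/20,\varepsilon^2/10\}$. The functions $e,U,H$ have bounded first and second derivatives on $\mathcal R$. By Lemma E.1 and Markov's inequality, with probability at least $1-K\|\eta\|_2$ their three remainders are at most $\vartheta$ in absolute value for all $n\le T$. Work on this event.

By (7), $\tilde e=e-R^e$ obeys $\tilde e_{t+1}=(1-\eta_t)\tilde e_t+\eta_t(\omega\psi''(z_t)v_t-R_t^e)$. Induction gives, for $n\le T$,
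$$|e_n|\le\tfrac38\omega\varepsilon+2\vartheta<\omega\varepsilon/2.$$

On $\mathcal R$ we have $|w-U|\le1/4$. So (9) gives, for $n\le T$,
$$p_n\le\exp(w_n)\le2\exp(-\mu\tau_n).\tag{10}$$

Before $T$ we have $|\dot u|\le\mu+\frac34\gamma\omega^2\varepsilon^2=91\mu$. Since $\sigma'\le\sigma$, we also have $0\le\sigma(w)-\sigma(u)\le p\psi\le2\varepsilon^2p$. Comparison with an integral gives $\sum_t\eta_t\mu\exp(-\mu\tau_t)\le\exp(\mu)\le2$. By (7) and (10), for $n\le T$,
$$|H_n-\varepsilon^2/2|\le728\varrho\varepsilon^2+\vartheta<\varepsilon^2/4.$$
Thus (8) cannot fail at a finite $T$, and $T=\infty$.

**Step 6: limits.** By (10), $p_n\to0$. Section 5.1 then gives the limits of $\mathrm{Gap}(\pi_n)$ and $J_{c_2}(\pi_n)$. The first multiplier is never projected, so $\beta\sum_{t<n}\eta_tg_{t,1}=\lambda_{n,1}-\lambda_{0,1}$ is bounded. The martingale part of this sum converges almost surely, whence $\bar J_{c_1,n}\to d_1$. By (3), $\bar J_{r,n}\to J^*-\delta_\star$.

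The proof used only $\lambda_2\in[0,L]$. Taking $\lambda_2\equiv0$ covers the one-constraint case. □

## F. Detailed Proof for the On-Policy Separation

Replace $(\eta_t,\alpha,\beta)$ by $((1-\gamma)\eta_t,\alpha,\beta/(1-\gamma))$, and choose the parameters by the formulas of Step 1 in Appendix E. This again changes $\min\{\alpha,\beta\}/(1+\alpha\beta)$ by at most a factor depending on $\gamma$. The states $s_0$ and $s_1$ are sampled with probabilities $(1-\gamma)\varrho$ and $(1-\gamma)\kappa$, and $\kappa\in[\frac12,1]$. All critics stay bounded and remain zero at $\bot$. The baseline $V(s_t)$ does not affect the mean actor update.

Keep the notation $z,v,w,f$. Let $V$ be the mixed critic's value at $s_1$, or the combined dedicated value there. While $\lambda_1$ is not projected, both designs satisfy
$$\dot z=2\kappa\psi''\omega v,\qquad\dot v=-\omega\kappa y,\qquad\dot w=2\varrho\sigma'(w)\big[\alpha\gamma V-\tfrac12\gamma\omega v+f\big].$$
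Regarding $\kappa$ as a function of $w$, define
$$\Psi(z)=\sinh^2(z/2),\qquad H=\tfrac12v^2+\Psi(z),\qquad\Theta(w)=\int_0^w\frac{\kappa(b)}{2\varrho\sigma'(b)}\,db.$$
Since $2\psi''\Psi'=y$,
$$\dot\Psi=\kappa\omega vy,\qquad\dot H=0,\qquad\dot\Theta=\kappa\big[\alpha\gamma V-\tfrac12\gamma\omega v+f\big].\tag{11}$$

**(a) Dedicated critics.** Write $V^{c_1}(s_1)=C(\frac12+q)$, where $|q|\le\frac12$ and $q_0=0$. Then $V^r(s_1)=\lambda^\star V^{c_1}(s_1)$ and $V^{c_2}(s_1)=0$, so $\alpha V=\omega v(\frac12+q)$. Also $\dot q=\kappa(y-q)$. With $e=y-q$,
$$\dot e=\kappa\big(2(\psi'')^2\omega v-e\big),\qquad(\Theta-\gamma\Psi)^{\boldsymbol\cdot}=\kappa(f-\gamma\omega ve).$$

Define $T$ by (8) with the new $H$. Before $T$ we have $|v|\le3\varepsilon/2$, $|z|\le2\varepsilon$ and $|y|\le\varepsilon/2$. As in Step 3, $\lambda_1$ is not projected and $X\in\mathcal R$ through time $T$. Suppose the remainders of $H$ and $e$ stay below $\vartheta$. Then $|H_n-\varepsilon^2/2|\le\vartheta$. The induction of Step 5, with $\kappa\eta_t$ in place of $\eta_t$, gives $|e_n|\le\frac3{16}\omega\varepsilon+2\vartheta<\omega\varepsilon/2$. Hence $T=\infty$ with probability at least $1-K\|\eta\|_2$.

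Before $T$, the inequality $z\Psi'\ge2\Psi$ gives $zy=2\psi''z\Psi'\ge\Psi/2$. Therefore
$$\kappa^{-1}(zv)^{\boldsymbol\cdot}=2\psi''\omega v^2-\omega zy\le\tfrac34\omega v^2-\tfrac12\omega H,$$
and so $\omega v^2\ge\frac16\omega\varepsilon^2+\frac43\kappa^{-1}(zv)^{\boldsymbol\cdot}$. Next,
$$ve=2(\psi'')^2\omega v^2-\omega ye-\kappa^{-1}(ve)^{\boldsymbol\cdot},$$
with $2(\psi'')^2\ge2/25$ and $|\omega ye|\le\omega\varepsilon^2/240$. Thus
$$ve\ge\tfrac{11}{1200}\omega\varepsilon^2+\kappa^{-1}\big(\tfrac8{75}zv-ve\big)^{\boldsymbol\cdot}.$$
It follows that $U=\Theta-\gamma\Psi+\gamma\omega(\frac8{75}zv-ve)$ has $U_0=0$ and $\dot U\le\kappa(\mu-\frac{11}{10}\mu)\le-\mu/20$.

The derivatives of $U$ are unbounded, so we apply Lemma E.1 to $F=\sigma(U)$. On $\mathcal R$, the first two derivatives of $U$ are $O(\exp|w|)$, while $|U|\ge c'\exp|w|-O(1)$ for some $c'>0$. Since $\sigma'(U)$ and $\sigma''(U)$ are $O(\exp(-|U|))$, the first two derivatives of $F$ are bounded. Moreover,
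$$F_0=\tfrac12,\qquad\dot F\le-\tfrac{\mu}{20}F(1-F).$$
With probability at least $1-K\|\eta\|_2$, we have $T=\infty$ and the remainder of $F$ converges and stays below $1/4$. On this event, since $F\ge0$, the series $\sum_t\eta_t\dot F_t$ of nonpositive terms converges. So $F_n$ has a limit, which is at most $3/4$, and $\sum_t\eta_tF_t(1-F_t)<\infty$. As $\sum_t\eta_t=\infty$, the limit is zero.

Hence $U_n\to-\infty$. Since $U-\Theta(w)$ is bounded and $\Theta$ is increasing, $p_n\to0$. Step 6 of Appendix E now gives (4).

**(b) Mixed critic.** Replace the coordinate $q$ by $V\in[-M,M]$, and stop only when $H$ leaves $[\varepsilon^2/4,\varepsilon^2]$. Since $\dot H=0$, Lemma E.1 again gives $T=\infty$ with probability at least $1-K\|\eta\|_2$. The critic satisfies $\alpha\dot V=\kappa[\omega v(\frac12+y)-\alpha V]$. Together with (11), this shows that
$$U=\gamma\Psi-\Theta-\alpha\gamma(V-V_0)$$
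has $U_0=0$ and $\dot U=-\kappa f\le-\alpha\delta/2$.

The argument for $\sigma(U)$ in part (a) gives $U_n\to-\infty$ with probability at least $1-K\|\eta\|_2$. This time $U+\Theta(w)$ is bounded, so $p_n\to1$. As in Step 6, $\bar J_{c_1,n}\to d_1$. Equation (3) then gives $J_{c_2}(\pi_n)\to0$ and $\bar J_{r,n}\to J^*$. □
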